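\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\renewcommand{\thesection}{\Roman{section}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}

\title{A Short Proof of Efficient Learning of\\ Lindbladian Phases of Matter}
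\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measurements on a few states in a phase of matter can be enough to predict the
local properties of all the others. Onorati, Rouz\'e, Stilck Fran\c{c}a and
Watson established this for phases defined by fast Lindbladian evolution. They
use $O(\log(M/\delta)\log(n/\delta)e^{\polylog(1/\eps)})$ samples to predict a
sum of $M$ local terms on $n$ qudits, with error $\eps$ and failure probability
$\delta$. Their argument passes through local indistinguishability of steady
states, a stability theorem for arbitrarily long evolutions, a coupon-collector
bound and robust shadow tomography. In this work we give a short,
self-contained proof which needs none of these. Local marginals essentially
stop moving after a time $O(\log(1/\eps))$. Up to that time, one weighted
Lieb--Robinson inequality controls their dependence on nearby parameters, on
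distant parameters and on time itself. Hoeffding's inequality then finishes the
proof. The argument also covers steady state phases and slow mixing. In $D$
dimensions it lowers the sample count to
$\log(n/\delta)e^{O(\log^{D+1}(1/\eps))}$ for all local observables at once,
and for a fixed observable it removes the dependence on $n$ and $M$.
\end{abstract}

\section{Introduction}

Computing the properties of a quantum many-body system from its interactions is
hard in general, and preparing every state of interest in a laboratory is
expensive. Learning offers a third option: measure some states of a family, and
infer the properties of the rest classically. Phases of matter are natural
families for this purpose, since local quantities should change gradually
inside a phase.

Huang et al.\ \cite{HKT} gave a rigorous guarantee of this kind for gapped
ground states, using classical shadows \cite{HKP} and a number of samples
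polynomial in the system size $n$. The dependence on $n$ was made logarithmic
by Lewis et al.\ \cite{LHT} and by Onorati et al.\ \cite{ORSWa}, the latter
also treating thermal states with exponentially decaying correlations. Che et
al.\ \cite{CGN} worked instead from continuity assumptions. Wanner et al.\
\cite{WLB} later obtained training sets of size independent of $n$, for gapped
ground states and mean-square error.

Our subject is the main theorem of Onorati, Rouz\'e, Stilck Fran\c{c}a and
Watson \cite[Theorems III.2 and B.13]{ORSW}. It applies to phases in the sense
of Coser and P\'erez-Garc\'ia \cite{CPG}, assumes neither a Hamiltonian gap nor
decay of correlations, and bounds the worst-case error over the phase. Its
proof, the only one we know of, first adapts the stability theory of Cubitt et
al.\ \cite{CLMP} in order to compare two evolutions at all times. It then
treats steady states, finite times and slow mixing in turn.

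In this work we show that the stability theory can be bypassed. We cut off time
first, one trajectory at a time, and only afterwards compare different
Lindbladians. The comparison then concerns a time $T=O(\log(1/\eps))$, so an
estimate which loses a factor $e^{O(T)}=\poly(1/\eps)$ is good enough. We pay
for that factor by using a finer grid of parameters. The estimate in question
is a Lieb--Robinson inequality, which we prove in full and which also yields
the cutoff. Beyond basic facts about quantum channels, we use only Duhamel's
formula and the inequalities of Gr\"onwall, Hoeffding and Markov.

Section~\ref{sec:phase} fixes the setting and Section~\ref{sec:results} states
the results. Section~\ref{sec:procedure} describes the estimator and outlines
the proof. Section~\ref{sec:relation} compares it with earlier arguments, and
Section~\ref{sec:conclusions} concludes. The complete proof is in
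Appendices~\ref{app:toolbox} and~\ref{app:proof}.

\section{Lindbladian Phases of Matter}\label{sec:phase}

Let $\Lambda$ be a $D$-dimensional cubic lattice of $n$ sites, with open or
periodic boundaries and lattice distance $|j-u|$. Each site carries a qudit of
fixed dimension and an ancilla of any finite dimension. Let $A_u$ be the ball
of radius $r_0$ about $u$, where the constant $r_0$ bounds the range of both
interactions and observables. A \emph{local observable} is a sum
$O=\sum_{i=1}^M O_i$ in which each $O_i$ acts on the qudits of a ball
$A_{u_i}$. A \emph{local Lindbladian} is a sum $\cL=\sum_{j\in\Lambda}\cL_j$ in
which $\cL_j$ is a Lindbladian on the sites of $A_j$ with diamond norm
$\norm{\cL_j}_\diamond\le1$. The value $1$ only fixes the unit of time.

\begin{definition}[Lindbladian Phase, \cite{CPG,ORSW}]\label{def:phase}
Write $\rho_0\to\rho_1$ if, for some local Lindbladian $\cL$, ancilla states
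$\omega_0,\omega_1$ and constant $\gamma>0$,
\[
 \norm{e^{t\cL}(\rho_0\otimes\omega_0)-\rho_1\otimes\omega_1}_1
 \le\poly(n)\,e^{-\gamma t}\qquad(t\ge0).
\]
The two states share a phase if $\rho_0\to\rho_1$ and $\rho_1\to\rho_0$.
\end{definition}

\subsection{Labelling the States of a Phase}

As in \cite{ORSW}, the states of a phase are reached from a reference state
$\rho^*$ by a family of such evolutions, $\cL(x)=\sum_j\cL_j(x_j)$ with
$x\in\Phi$. Each $x_j\in[-1,1]^\ell\times[Q]^\ell$ has a continuous part and a
discrete part. The terms are linear in the continuous part, or more generally
have bounded derivatives. In suitable units of time, then,
\begin{equation}\label{eq:lip}
 \norm{\cL_j(x_j)-\cL_j(x'_j)}_\diamond\le\norm{x_j-x'_j}_\infty
 \quad\text{whenever the discrete parts agree.}
\end{equation}
The initial ancilla state $\omega$ lies in a set $\Omega$, and
$\ell,Q,|\Omega|=O(1)$. A \emph{label} is a triple $z=(x,\omega,t)$ with
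$t\in[0,\infty]$, where $t=\infty$ denotes the limit. We set
\[
 \rho(z)=e^{t\cL(x)}(\rho^*\otimes\omega),\qquad f_O(z)=\tr[O\rho(z)].
\]
We write $\rho_u(z)$ for the marginal on the qudits of $A_u$, and $\norm{X}_u$
for the trace norm of the reduction of an operator $X$ to those qudits.

\subsection{Compatibility Between System Sizes}\label{sec:compat}

The theorem of \cite{ORSW} also assumes a \emph{compatibility condition}. For a
region $R$, let $\cL_R$ have the terms of $\cL(x)$ inside $R$ and those of a
second local Lindbladian $\cL'$ elsewhere. Let $\rho_\infty^R\otimes\omega_1^R$
be its limit state. The condition asks that, for $A$ in the interior of $R$,
\begin{equation}\label{eq:compat}
 \big\lVert\tr_{A^c}\big[e^{t\cL_R}(\varrho\otimes\omega)
 -\rho_\infty^R\otimes\omega_1^R\big]\big\rVert_1\le\poly(|R|)\,e^{-\gamma t}.
\end{equation}
It is invoked in \cite{ORSW} for two initial states $\varrho$. One is the limit
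state of a larger region, which is the case displayed in Condition II.2 there.
The other is the reference state $\rho^*$, which is used for the second term in
the proof of Lemma B.3 there; this is the estimate of
Definition~\ref{def:phase} at size $|R|$. We need only the second case.
Appendix~\ref{app:example} shows that the theorem would fail without it, so it
has to be read as part of the hypothesis. In fact the following consequence is
all we use.

\begin{condition}[Relaxation on Patches]\label{cond:patch}
There are $c\ge1$, $\kappa\ge0$ and $\gamma>0$ with the following property. For
all $x\in\Phi$, $\omega\in\Omega$, $u\in\Lambda$ and $r\ge1$, there exist a
state $\sigma$ and a local Lindbladian $\cK$, with $\cK_j=\cL_j(x_j)$ for
$|j-u|\le r$, such that
\[
 \norm{e^{t\cK}(\rho^*\otimes\omega)-\sigma}_u\le c\,r^\kappa e^{-\gamma t}
 \qquad(t\ge0).
\]
\end{condition}

Each of the mixing assumptions of \cite{ORSW} gives this at once.
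\begin{enumerate}
\item[(i)] \emph{Compatibility.} Take $\cK=\cL_R$, with $R$ the ball of radius
$r+r_0$ about $u$. Since $|R|=O(r^D)$, inequality \eqref{eq:compat} with
$\varrho=\rho^*$ gives $c,\kappa=O(1)$.
\item[(ii)] \emph{Local rapid mixing} \cite[Condition II.3]{ORSW}, that is,
$\norm{\rho(x,\omega,t)-\rho(x,\omega,\infty)}_u=O(e^{-\gamma t})$. Take
$\cK=\cL(x)$, $\kappa=0$ and $c=O(1)$.
\item[(iii)] \emph{Slow mixing} \cite[Eq.~(C.2)]{ORSW}, where the right-hand
side in (ii) is $f(n)e^{-\gamma t}$ with $f(n)\ge1$. Take $\cK=\cL(x)$,
$\kappa=0$ and $c=f(n)$.
\end{enumerate}
Throughout, $0<\eps,\delta\le\frac12$. Implied constants may depend on
$D,r_0,\ell,Q,|\Omega|,\kappa,\gamma$ and the qudit dimension. In the formal
statements we display the dependence on $c$.

\section{Main Results}\label{sec:results}

The learner receives $N$ independent random labels and one copy of the state
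for each. It knows the lattice and the constants above, but needs no
description of $\rho^*$ or of the maps $\cL_j(\cdot)$. In this section, as in
\cite[Theorem B.13]{ORSW}, $\Phi$ is the whole parameter box and the sampling
is uniform.

\begin{theorem}[Learning a Lindbladian Phase (Informal)]\label{thm:main}
Consider a Lindbladian phase satisfying the compatibility condition. Draw
\[
 N=\log(n/\delta)\,e^{O(\log^{D+1}(1/\eps))}
\]
labels uniformly, with times in $[0,T]$ for a suitable $T=O(\log(1/\eps))$.
Single-qudit measurements, whose outcomes are recorded in time $O(nN)$, yield
an estimator $\hat f_O$ such that, with probability at least $1-\delta$,
\[
 \sup_{x\in\Phi,\ \omega\in\Omega,\ t\in[0,\infty]}
 |f_O(x,\omega,t)-\hat f_O(x,\omega,t)|\le\eps\sum_{i=1}^M\norm{O_i}
\]
for all local observables $O$ simultaneously. For any one local observable
fixed in advance, the factor $\log(n/\delta)$ can be replaced by
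$\log(1/\delta)$.
\end{theorem}

The bound in \cite{ORSW} has the factor $\log(M/\delta)\log(n/\delta)$ and the
same form of dependence on $\eps$.\footnote{The proof there resolves
$\Theta(\log^D(1/\eps))$ parameters to precision $\eps/\polylog(1/\eps)$, which
also gives an exponent of order $\log^{D+1}(1/\eps)$. The power $D$ is missing
from the last display of Theorem B.13, but is present in the parameter count
from which that display is derived.} Theorem~\ref{thm:formal} is the formal
version. It allows any parameter set $\Phi$ and any sufficiently
anti-concentrated distribution, and it contains the following two further
results of \cite{ORSW}.

\begin{corollary}[Steady State Phases]\label{cor:steady}
If every sample has $t=\infty$, the same number of samples gives the same
guarantee for all labels with $t=\infty$.
\end{corollary}

\begin{corollary}[Slow Mixing]\label{cor:slow}
Assume only slow mixing with prefactor $f(n)$. Then Theorem~\ref{thm:main} and
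Corollary~\ref{cor:steady} hold with $\log(f(n)/\eps)$ in place of
$\log(1/\eps)$ in $N$ and $T$.
\end{corollary}

\section{The Estimator and Proof Outline}\label{sec:procedure}

\subsection{The Estimator}

\paragraph{Snapshots.}
Fix an informationally complete single-qudit measurement $\{\Pi_b\}$ with
finitely many outcomes, and Hermitian matrices $G_b$ such that
$\sum_b\tr[\Pi_bX]\,G_b=X$ for all $X$. For qubits one may measure in a random
Pauli basis and take $G_b=3|b\rangle\langle b|-I$ \cite{HKP}. Measure every
qudit of a sample $\rho(z)$ and record the outcomes $(b_j)_{j\in\Lambda}$. The
\emph{snapshot} at $u$ is $\tilde\rho_u=\bigotimes_{j\in A_u}G_{b_j}$. Taking
tensor products of the defining identity gives
\begin{equation}\label{eq:snap}
 \mathbb E[\tilde\rho_u\mid z]=\rho_u(z),\qquad\norm{\tilde\rho_u}_1\le B,
\end{equation}
for a constant $B\ge1$.

\paragraph{Cells.}
Fix a time $T>0$ and a mesh $h$ with $1/h$ an integer. Cut $[0,1]$ and $[-1,1]$
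into intervals of length $h$. Two labels lie in the same \emph{cell at $u$} if
they agree in
\begin{itemize}
\item the ancilla state $\omega$;
\item the interval containing $\theta=\min(t,T)/T$;
\item for each $j$ with $|j-u|\le\ln(1/h)$, the discrete part of $x_j$ and the
intervals containing its continuous coordinates.
\end{itemize}

\paragraph{Prediction.}
Let $\hat\rho_u(z)$ be the average of the snapshots at $u$ over the samples in
the same cell at $u$ as $z$, or $0$ if there are none. The prediction is
\begin{equation}\label{eq:est}
 \hat f_O(z)=\sum_{i=1}^M\tr[O_i\,\hat\rho_{u_i}(z)].
\end{equation}
It can be evaluated with $O(MN\log^D(1/h))$ arithmetic operations.

\subsection{Proof Outline}

\paragraph{One inequality for the dynamics.}
The marginals at $u$ of two evolutions differ at time $t$ by at most $e^{vt}$
times a distance between their generators. In this distance the term at $j$ is
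discounted by $e^{-|j-u|}$ (Lemma~\ref{lem:LR}).

\paragraph{Marginals stop moving.}
During the time interval $[s,s+1]$ the true evolution is close to that of a
patch of radius $O(s)$, which has already relaxed. The motion in this interval
is therefore exponentially small in $s$, and we can sum over $s\ge T$
(Lemma~\ref{lem:cutoff}).

\paragraph{Averaging over cells.}
Running $\cL$ for time $\theta T$ is the same as running $\theta\cL$ for time
$T$. A second use of the inequality therefore shows that $\rho_u$ is almost
constant on each cell (Proposition~\ref{prop:cells}). What remains is to
estimate one matrix of constant size per cell (Lemma~\ref{lem:avg}).

\section{Relation to Earlier Proofs}\label{sec:relation}

The table shows what becomes of each step in Appendix B of \cite{ORSW}.

\begin{center}
\begin{tabular}{p{0.56\textwidth}p{0.36\textwidth}}
\hline
Step in \cite{ORSW} & Here\\
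\hline
Local indistinguishability of steady states (B.2) & not needed\\
Local rapid mixing (B.3, B.4) & Lemma~\ref{lem:cutoff}\\
Stability at all times (B.5) & not needed\\
Separate bounds for distant parameters, nearby parameters and time
(B.6, B.8, B.11, B.12) & one application of Lemma~\ref{lem:LR}\\
Coupon collecting and robust shadows (B.8--B.10, B.12, B.13)
 & Hoeffding's inequality\\
\hline
\end{tabular}
\end{center}

Several ingredients are known. The recursion in Lemma~\ref{lem:LR} is the usual
one behind dissipative Lieb--Robinson bounds \cite{Pou,NVZ,BK}, and closing
such a recursion with exponential weights is a standard device. Patches that
grow linearly in time appear in \cite[Proposition 6.6]{CLMP} and in
\cite{ORSW}, and \cite[Observation (vii)]{CPG} points out that local mixing
should carry over to a single initial state. Relaxation has also been combined
with Lieb--Robinson bounds to control errors in analogue simulators
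\cite{TFC,KSM}.

The closest argument to Lemma~\ref{lem:cutoff} is that of \v{S}m\'id et al.\
\cite[Theorem III.1]{SMBB}, who likewise avoid comparing steady states of
different sizes. They show that an evolved observable approaches a multiple of
the identity, which requires mixing from every initial state. A Lindbladian
phase supplies mixing from the reference state only, and our sum over unit time
intervals needs no more than that.

The estimator is a partitioning estimate in the sense of nonparametric
regression \cite{GKKW}. Local grids of parameters are used in \cite{LHT,ORSW},
and the idea of averaging shadows of nearby states comes from \cite{ORSWa}. Our
contribution is the shorter route through these ingredients.

\section{Conclusions and Discussion}\label{sec:conclusions}

Learnability of a Lindbladian phase follows from two facts: each trajectory
settles locally within a time independent of $n$, and finite-time dynamics
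depends continuously on the generator. The proof does not use uniqueness of
steady states, the evolution leading back to $\rho^*$, or a path in $\Phi$
between the parameters being compared.

We do not recover the intermediate claim of \cite{ORSW} that expectation values
are Lipschitz in the parameters uniformly in time. Our mesh is accordingly a
power of $\eps$ instead of $\eps/\polylog(1/\eps)$, which affects only the
constant in the exponent of $N$. We leave open whether the power $D+1$ in that
exponent is necessary for worst-case prediction.

\begin{thebibliography}{99}

\bibitem{BK} T. Barthel and M. Kliesch. Quasi-locality and efficient simulation
of Markovian quantum dynamics. \emph{Phys. Rev. Lett.} 108:230504, 2012.

\bibitem{CGN} Y. Che, C. Gneiting and F. Nori. Exponentially improved efficient
machine learning for quantum many-body states with provable guarantees.
arXiv:2304.04353, 2023.

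\bibitem{CPG} A. Coser and D. P\'erez-Garc\'ia. Classification of phases for
mixed states via fast dissipative evolution. \emph{Quantum} 3:174, 2019.

\bibitem{CLMP} T. S. Cubitt, A. Lucia, S. Michalakis and D. P\'erez-Garc\'ia.
Stability of local quantum dissipative systems. \emph{Commun. Math. Phys.}
337:1275--1315, 2015. Numbering as in arXiv:1303.4744.

\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A
Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.

\bibitem{HKP} H.-Y. Huang, R. Kueng and J. Preskill. Predicting many properties
of a quantum system from very few measurements. \emph{Nat. Phys.}
16:1050--1057, 2020.

\bibitem{HKT} H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert and J. Preskill.
Provably efficient machine learning for quantum many-body problems.
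\emph{Science} 377(6613), 2022.

\bibitem{KSM} V. Kashyap, G. Styliaris, S. Mouradian, J. I. Cirac and
R. Trivedi. Accuracy guarantees and quantum advantage in analogue open quantum
simulation with and without noise. arXiv:2404.11081, 2024.

\bibitem{LHT} L. Lewis, H.-Y. Huang, V. T. Tran, S. Lehner, R. Kueng and
J. Preskill. Improved machine learning algorithm for predicting ground state
properties. arXiv:2301.13169, 2023.

\bibitem{NVZ} B. Nachtergaele, A. Vershynina and V. A. Zagrebnov.
Lieb--Robinson bounds and existence of the thermodynamic limit for a class of
irreversible quantum dynamics. \emph{Contemp. Math.} 552:161--175, 2011.

\bibitem{ORSWa} E. Onorati, C. Rouz\'e, D. Stilck Fran\c{c}a and J. D. Watson.
Efficient learning of ground \& thermal states within phases of matter.
arXiv:2301.12946, 2023.

\bibitem{ORSW} E. Onorati, C. Rouz\'e, D. Stilck Fran\c{c}a and J. D. Watson.
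Provably efficient learning of phases of matter via dissipative evolutions.
arXiv:2311.07506, 2023.

\bibitem{Pou} D. Poulin. Lieb--Robinson bound and locality for general
Markovian quantum dynamics. \emph{Phys. Rev. Lett.} 104:190401, 2010.

\bibitem{SMBB} \v{S}. \v{S}m\'id, R. Meister, M. Berta and R. Bondesan.
Constant-time equilibration of observables under rapid Lindbladian dynamics.
arXiv:2608.28451, 2026.

\bibitem{TFC} R. Trivedi, A. Franco Rubio and J. I. Cirac. Quantum advantage
and stability to errors in analogue quantum simulators. arXiv:2212.04924, 2022.

\bibitem{WLB} M. Wanner, L. Lewis, C. Bhattacharyya, D. Dubhashi and
A. Gheorghiu. Predicting ground state properties: constant sample complexity
and deep learning algorithms. arXiv:2405.18489, 2024.

\end{thebibliography}

\clearpage
\appendix
\section*{Supplementary Material}

\section{Notation and Toolbox}\label{app:toolbox}

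We write $\norm{\cdot}$ for the operator norm and $\norm{\cdot}_{cb}$ for the
associated completely bounded norm. A map and its dual satisfy
$\norm{\cM^*}_{cb}=\norm{\cM}_\diamond$. If $\cM$ is a Lindbladian, then
$\cM^*(I)=0$, and $e^{t\cM^*}$ is unital and completely positive, hence a
contraction. Duhamel's formula therefore gives
\begin{equation}\label{eq:duhamel}
 \frac{d}{dt}Y_t=\cM^*(Y_t)+Z_t
 \quad\Longrightarrow\quad
 \norm{Y_t}\le\norm{Y_0}+\int_0^t\norm{Z_s}\,ds.
\end{equation}
Hoeffding's inequality \cite{Hoe} states that the average of $\nu$ independent
variables in $[-B,B]$ differs from its expectation by more than $a$ with
probability at most $2e^{-\nu a^2/(2B^2)}$.

\begin{lemma}[Weighted Lieb--Robinson Inequality]\label{lem:LR}
Let $v=(4r_0+1)^De^{2r_0}$. For all local Lindbladians $\cL,\cK$, states
$\varrho$, sites $u$ and times $t\ge0$,
\[
 \norm{e^{t\cL}(\varrho)-e^{t\cK}(\varrho)}_u
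 \le e^{vt}\max_j\,e^{-|j-u|}\norm{\cL_j-\cK_j}_\diamond.
\]
\end{lemma}

\begin{proof}
Let $O$ act on $A_u$ with $\norm O\le1$, and put $O_t=e^{t\cL^*}(O)$. By
duality it suffices to bound $\norm{O_t-e^{t\cK^*}(O)}$. Define
\[
 a_j(t)=\sup\big\{\norm{\cE(O_t)}:\ \cE\text{ a superoperator on }A_j,\
 \cE(I)=0,\ \norm{\cE}_{cb}\le1\big\}.
\]
Write $j\sim k$ if $A_j$ meets $A_k$. Then $a_j(0)\le1$, and $a_j(0)=0$ unless
$j\sim u$. Each $\cE$ in the supremum commutes with $\cL_k^*$ for
$k\not\sim j$, so
\[
 \frac{d}{dt}\cE(O_t)=\sum_{k\not\sim j}\cL_k^*\big(\cE(O_t)\big)
 +\sum_{k\sim j}\cE\big(\cL_k^*(O_t)\big).
\]
Since $\norm{\cL_k^*(O_s)}\le a_k(s)$, applying \eqref{eq:duhamel} with
$\cM=\sum_{k\not\sim j}\cL_k$ yields
\[
 a_j(t)\le a_j(0)+\int_0^t\sum_{k\sim j}a_k(s)\,ds.
\]
The weights $w_j=e^{|j-u|}$ satisfy $\sum_{j:\,j\sim k}w_j\le vw_k$, because
$j\sim k$ forces $|j-k|\le2r_0$. Hence $F(t)=\sum_jw_ja_j(t)$ obeys
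$F(t)\le v+v\int_0^tF(s)\,ds$, and Gr\"onwall's inequality gives
$F(t)\le ve^{vt}$.

Finally apply \eqref{eq:duhamel} to $Y_t=O_t-e^{t\cK^*}(O)$, with $\cM=\cK$ and
$Z_t=(\cL^*-\cK^*)(O_t)$:
\[
 \norm{Y_t}\le\int_0^t\sum_j\norm{\cL_j-\cK_j}_\diamond\,a_j(s)\,ds
 \le\max_j\frac{\norm{\cL_j-\cK_j}_\diamond}{w_j}\int_0^tF(s)\,ds.
\]
The last integral is at most $e^{vt}$.
\end{proof}

\section{Proof of the Learning Theorem}\label{app:proof}

Throughout this appendix we assume Condition~\ref{cond:patch}.

\subsection{Reducing the Phase to Finitely Many Cells}

\begin{lemma}[Time Cutoff]\label{lem:cutoff}
There is a positive integer $T=O(\log(c/\eps))$ such that
$\norm{\rho(x,\omega,t)-\rho(x,\omega,T)}_u\le\eps$ for all $x,\omega,u$ and
all $t\in[T,\infty]$.
\end{lemma}

\begin{proof}
Fix $x,\omega,u$ and an integer $s\ge0$. Take $\cK$ and $\sigma$ from
Condition~\ref{cond:patch} with $r=(v+\gamma)(s+1)$. The terms of $\cK$ and
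$\cL(x)$ agree for $|j-u|\le r$ and differ by at most $2$ elsewhere. By
Lemma~\ref{lem:LR}, for every $t\in[s,s+1]$,
\[
 \norm{\rho(x,\omega,t)-\sigma}_u\le2e^{vt-r}+c\,r^\kappa e^{-\gamma t}
 \le3c\,r^\kappa e^{-\gamma s}.
\]
The same $\sigma$ serves for the whole interval, so the marginals at any two
times in $[s,s+1]$ differ by at most twice this. Summing over $s\ge T$, we
obtain for all $t\ge T$
\[
 \norm{\rho(x,\omega,t)-\rho(x,\omega,T)}_u\le c\,C e^{-\gamma T/2},\qquad
 C=6(v+\gamma)^\kappa\sum_{s\ge0}(s+1)^\kappa e^{-\gamma s/2}.
\]
The bound passes to the limit $t=\infty$. Choose
$T=\lceil(2/\gamma)\ln(cC/\eps)\rceil$.
\end{proof}

From now on the cells of Section~\ref{sec:procedure} are formed with this $T$
and with $h=1/\lceil e^{vT}/\eps\rceil$. In particular
$\ln(1/h)=O(\log(c/\eps))$.

\begin{proposition}[Marginals are Almost Constant on Cells]\label{prop:cells}
If $z$ and $z'$ lie in the same cell at $u$, then
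$\norm{\rho(z)-\rho(z')}_u\le4\eps$.
\end{proposition}

\begin{proof}
Let $z=(x,\omega,t)$ and $z'=(x',\omega,t')$. By Lemma~\ref{lem:cutoff},
replacing the times by $\theta T=\min(t,T)$ and $\theta'T=\min(t',T)$ costs at
most $2\eps$. The two states are then the evolutions of $\rho^*\otimes\omega$,
for the same time $T$, under the local Lindbladians $\theta\cL(x)$ and
$\theta'\cL(x')$. For every $j$,
\[
 e^{-|j-u|}\,\norm{\theta\cL_j(x_j)-\theta'\cL_j(x_j')}_\diamond\le2h.
\]
Indeed, if $|j-u|\le\ln(1/h)$, the norm is at most
$|\theta-\theta'|+\norm{x_j-x_j'}_\infty\le2h$ by \eqref{eq:lip}. Otherwise the
norm is at most $2$ and the prefactor is at most $h$. Lemma~\ref{lem:LR} now
bounds the remaining distance by $2he^{vT}\le2\eps$.
\end{proof}

\subsection{Learning from the Cell Averages}

Let $\cZ$ be any set of labels on which predictions are wanted. Call a
distribution on $\cZ$ \emph{$p$-anti-concentrated} if, at every site, each cell
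that meets $\cZ$ has probability at least $p>0$. Suppose the $N$ labels are
drawn independently from such a distribution.

\begin{lemma}[Error at One Site]\label{lem:avg}
There is a constant $\beta$ such that, for each site $u$,
\begin{equation}\label{eq:good}
 \sup_{z\in\cZ}\norm{\hat\rho_u(z)-\rho_u(z)}_1\le5\eps
\end{equation}
fails with probability at most $\eta=(\beta/p)\,e^{-Np\eps^2/(2\beta)}$.
\end{lemma}

\begin{proof}
Fix a cell $\Gamma$ at $u$ of probability $P\ge p$. Condition on which samples
fall in $\Gamma$, and let $\nu$ be their number. By \eqref{eq:snap} their
snapshots are independent, have entries of modulus at most $B$, and have mean
$\bar\rho=\mathbb E[\rho_u(z)\mid z\in\Gamma]$. By Proposition~\ref{prop:cells}
and convexity, $\bar\rho$ is within $4\eps$ of $\rho_u(z)$ for every
$z\in\Gamma$. So it suffices that the average snapshot be within $\eps$ of
$\bar\rho$.

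Let $\Delta=O(1)$ bound the dimension of a snapshot. The trace norm is at most
the sum of the moduli of the entries. Apply Hoeffding's inequality, with
$a=\eps/(2\Delta^2)$, to the real and imaginary part of each entry. With
$\beta=8\Delta^4B^2$ and $\lambda=\eps^2/\beta$, the conditional failure
probability is at most $\beta e^{-\lambda\nu}$. This also holds for $\nu=0$,
since $\beta\ge1$. Now $\nu$ is binomial and $\lambda\le1$, so
\[
 \mathbb E\,e^{-\lambda\nu}=\big(1-P(1-e^{-\lambda})\big)^N\le e^{-Np\lambda/2}.
\]
A union bound over the at most $1/p$ cells meeting $\cZ$ completes the proof.
\end{proof}

\begin{theorem}[Learning a Lindbladian Phase]\label{thm:formal}
Assume Condition~\ref{cond:patch}, and draw $N$ labels independently from a
$p$-anti-concentrated distribution on $\cZ$. With probability at least
$1-\delta$, the estimator \eqref{eq:est} satisfies
\[
 \sup_{z\in\cZ}|f_O(z)-\hat f_O(z)|\le6\eps\sum_{i=1}^M\norm{O_i}
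\]
\begin{enumerate}
\item[(a)] for all local observables simultaneously, if
$N\ge\dfrac{2\beta}{p\eps^2}\ln\dfrac{\beta n}{p\delta}$;
\item[(b)] for any one fixed local observable, if
$N\ge\dfrac{2\beta}{p\eps^2}\ln\dfrac{\beta(B+1)}{p\eps\delta}$.
\end{enumerate}
Suppose that $\Phi$ is the whole parameter box and $(x,\omega)$ is uniform.
Then one can take $1/p=e^{O(\log^{D+1}(c/\eps))}$ in both of the following
cases: $t$ is independent and uniform on $[0,T]$, and $\cZ$ consists of all
labels; or $t=\infty$, and $\cZ$ consists of all labels with $t=\infty$.
\end{theorem}

\begin{proof}
Call $u$ \emph{bad} if \eqref{eq:good} fails. At any site the left-hand side of
\eqref{eq:good} is at most $B+1$. Hence, for every local observable,
\[
 \sup_{z\in\cZ}|f_O(z)-\hat f_O(z)|\le5\eps\sum_i\norm{O_i}+E,\qquad
 E=(B+1)\sum_{i:\,u_i\text{ bad}}\norm{O_i}.
\]
In case (a), $\eta\le\delta/n$, so with probability at least $1-\delta$ no site
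is bad. In case (b), $\eta\le\eps\delta/(B+1)$, so $E$ has expectation at most
$\eps\delta\sum_i\norm{O_i}$. By Markov's inequality it exceeds
$\eps\sum_i\norm{O_i}$ with probability at most $\delta$.

In both uniform cases the cells at $u$ which meet $\cZ$ are equally likely.
Their number is at most
\[
 \frac{|\Omega|}{h}\Big(\frac{2Q}{h}\Big)^{\ell\,(2\ln(1/h)+1)^D}
 =e^{O(\log^{D+1}(c/\eps))}.\qedhere
\]
\end{proof}

Replace $\eps$ by $\eps/6$. Then item (i) of Section~\ref{sec:compat} gives
Theorem~\ref{thm:main} and Corollary~\ref{cor:steady}, and item (iii) gives
Corollary~\ref{cor:slow}.

\section{Why Compatibility Must Cover the Reference State}\label{app:example}

This appendix is not part of the proof. It justifies the reading of the
hypothesis in Section~\ref{sec:compat}, by showing that it is not enough to
assume Definition~\ref{def:phase} on the full lattice and \eqref{eq:compat} for
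limit states of larger regions.

Take a chain of $n$ qubits without ancillas. Let $\rho^*$ be the computational
basis state with ones exactly on the blocks $\{2^k+1,\dots,2^k+k\}$, $k\ge1$.
Let $\cL$ flip qubit $j$ from $1$ to $0$ at rate $2^{-j}$, and at an additional
rate $1$ when qubit $j-1$ is $0$. Let $\cL'$ reset each qubit, at rate $1$, to
its value in $\rho^*$. Up to the unit of time, both are local Lindbladians
whose terms do not depend on $n$.

Under $\cL$, block $k$ is erased within a sum of $k$ independent unit
exponential times. This sum exceeds $t$ with probability at most $2^ke^{-t/2}$.
So $e^{t\cL}(\rho^*)$ is within $4ne^{-t/2}$ of the all-zero state in trace
norm. Since $\cL'$ leads back with error at most $2ne^{-t}$, the two states
share a phase.

The limit state of any $\cL_R$ is all zero in the interior of $R$, and $\cL_R$
never changes a zero there. Hence the left-hand side of \eqref{eq:compat}
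vanishes whenever $\varrho$ is the limit state of a larger region.

However, the last qubit of block $k$ has flipped by time $t$ with probability
at most $t^k/k!+kt\,2^{-2^k}$. For fixed $t$ this tends to $0$ as $k$ and $n$
grow, although the qubit flips eventually. Thus local rapid mixing fails. An
average of snapshots taken at times bounded independently of $n$, as in
\cite[Theorem B.13]{ORSW}, cannot predict the late-time value of this qubit.

\end{document}
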